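\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{Ass}{Assumption}[section]
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[2]{\vskip 0.1in\noindent\textbf{Step (#1): }\emph{#2}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}

\title[Approximate controllability in the causal time]{Approximate controllability in the causal time for two classes of non-autonomous semilinear wave equations with impulses and delay}
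\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study non-autonomous semilinear wave equations with non-instantaneous impulses and finite delay on a compact manifold, controlled from an arbitrary open set after the last impulse. For two classes of equations we prove that the position is approximately controllable if and only if a signal from the control region can reach every point by the final time. In the first class the coefficients are analytic in time (smooth in dimension one), the undelayed nonlinearity is bounded and Lipschitz, and the state space is $L^2$. In the second class the manifold is closed and of dimension at least two, the coefficients and the solutions are smooth, the undelayed nonlinearity is a symbol asymptotic to a nonvanishing multiple of $|y|^{p-1}y$ with $p>1$, $p\ne2$, and the state space is $L^q$ with $1<q<p$. In both classes the delayed term may have any growth, provided that it is local in space, its delay is bounded below, and the controlled solutions exist. Without delay, equations of the second class are approximately controllable in position and velocity, in $L^q\times W^{-1,q}$, from every smooth state whose uncontrolled evolution stays smooth. For a static metric this takes half the time that the linear equation needs. The first class is treated through a sharp unique continuation theorem which uses no reflection in time.
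\end{abstract}
\maketitle

\section{Introduction}\label{intro}

A control system is approximately controllable if its reachable states are dense. For linear waves driven from a small region this is the natural notion, since exact controllability essentially requires every ray to meet that region \cite{BLR}. Finite speed of propagation gives an obvious lower bound on the control time: every point must be able to receive a signal from the control region. We call this bound the \emph{causal time}.

Arora, Singh, Mohan and Dabas \cite{ASMD} studied the approximate controllability of the position for non-autonomous second order equations with non-instantaneous impulses and finite delay in Banach spaces, with a wave equation in $L^q$ as their model. Like the earlier works \cite{Ma,MVM}, they make two hypotheses. The linear system is assumed to be approximately controllable, and the nonlinearity is assumed to be bounded uniformly in the state. In their example the control acts on the whole domain and the nonlinearity is a delayed sine. Two questions remain. When does the linear hypothesis hold for a localized control? What happens if the nonlinearity is unbounded?

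For the linear wave equation on a fixed Riemannian manifold, let $L$ be the largest distance from a point to the control region. By Tataru's theorem \cite{Ta1}, position and velocity are approximately controllable in any time $T>2L$. This remains true with lower order terms that are analytic in time \cite{Ho2,LL,RZ,Ta2}. The position alone is approximately controllable in the causal time $L$, a fact on which the boundary control method rests \cite{KKL}. Its proof reflects the adjoint solution in time. The reflection destroys analyticity when the coefficients depend on time, and even when there is a time-independent damping. The same difficulty is known in photoacoustic tomography, where Homan \cite{Hom} doubles the observation time and Acosta and Palacios \cite{AP} recover the sharp time under a convex foliation condition. For coefficients that are merely smooth, unique continuation can fail \cite{AB}; see \cite{LLZ} for a recent counterexample under the geometric control condition.

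For superlinear waves, the large data results \cite{DLZ,JL} assume geometric control, a sign condition and subcritical growth, and their control time depends on the size of the data. The saturation method \cite{AS} gives approximate controllability of cubic waves \cite{BDP}, but with controls spread over the manifold. An unbounded delayed term can be handled by acting only during a final interval shorter than the delay, as in \cite{GL}. That requires linear controllability in short time, which localized controls of waves do not provide.

In this paper we answer both questions for the system
\begin{subequations}\label{sys}
\begin{align}
y_{tt}+b_0y_t&=\mathrm A(t)y+f(t,x,y)+F[y]+u,\quad t\in\bigcup_{i=0}^N(s_i,t_{i+1}]\subset J=[0,T],\label{sysa}\\
y(t)&=\rho_i(t,y(t_i^-)),\quad y_t(t)=\rho_i'(t,y(t_i^-)),\quad t\in(t_i,s_i],\ i=1,\dots,N,\label{sysb}\\
y(t)&=\phi_0(t),\quad t\in[-\ell,0],\qquad y_t(0)=\phi_1,\label{sysc}
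\end{align}
\end{subequations}
where
\begin{itemize}
\item $x$ ranges over a compact connected smooth manifold $M$ of dimension $n$, with interior $M^\circ$, and $y=0$ on the boundary $\partial M$, which may be empty,
\item $\mathrm A(t)=\Div\nabla_t-b-c$, where $\nabla_t$ is the gradient of a smooth family of Riemannian metrics $g(t)$, the divergence refers to a fixed smooth positive measure $\mathrm dx$, $b(t,x)$ is a smooth vector field, and $b_0(t,x)$, $c(t,x)$ are smooth functions,
\item $0=s_0<t_1<s_1<\dots<t_N<s_N<t_{N+1}=T$, and $N=0$ is allowed,
\item the control $u$ is supported in $(s_N,T)\times\omega$, where $\omega\subset M^\circ$ is any nonempty open set,
\item $f$ is a pointwise nonlinearity and $F$ is a delayed term, such as $F[y]=\Phi(t,x,y(t-r,x))$,
\item $\phi_0\in C([-\ell,0];H_0^1)$, $\phi_1\in L^2$, and $\rho_i(\cdot,v)\in C([t_i,s_i];H^1_0)\cap C^1([t_i,s_i];L^2)$ for $v\in H^1_0$.
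\end{itemize}

We obtain three results.

Theorem \ref{thm:uc} and Corollary \ref{cor:lin} settle the linear question when the coefficients are analytic in time or $n=1$. The position is then approximately controllable in $L^2$ exactly from the causal time on, with no convexity condition.

Theorem \ref{thm:super} shows that a superlinear $f$ makes the linear hypothesis unnecessary. It applies on closed manifolds of dimension $n\ge2$, with arbitrary smooth coefficients, to nonlinearities such as polynomials of odd degree $p\ge3$, focusing or defocusing. If there is no delay and the uncontrolled solution is smooth, position \emph{and} velocity are approximately controllable in $L^q\times W^{-1,q}$, $1<q<p$, in the causal time. For a static metric this is $L$ in place of $2L$.

Theorem \ref{thm:main} adds a delayed term of any growth, local in space and with delay bounded below, and identifies the closure of the set of reachable positions. It covers the setting of the first result with a bounded Lipschitz $f$, and the setting of the second. The controlled solutions are assumed to exist, and to be smooth in the second setting. The impulses enter only through the trajectory up to time $s_N$. We do not treat the nonlocal initial conditions of \cite{ASMD}.

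The proofs use several known ideas. Carleman estimates with a weight that is even about the initial slice go back to \cite{BK}, and are combined with Tataru's method in \cite{AP}. Our observation is that Tataru's theorem makes the support of a wave recede, and that this supplies the pseudoconvexity \cite[Chapter 28]{Ho1} which was previously assumed. In the superlinear case we use nonlinear geometric optics \cite{Gu,JR} inside a saturation scheme in the spirit of \cite{AS}, with concentrated profiles like those of intermittent convex integration \cite{MS}. A beam sent from $\omega$ then acts as a source along its rays. We localize these sources by varying the curvature of the wave front, a device related to the Jacobi weighted ray transform of Feizmohammadi and Oksanen \cite{FO}. Finally, the delayed term lags behind the wave front, so it can be removed in finitely many spatial layers.

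Section \ref{pre} collects the tools and the assumptions. Section \ref{main} treats in turn the linear problem, bounded nonlinearities, superlinear nonlinearities and the full system. Section \ref{app} gives examples, including some that show the limits of the results.

\section{Preliminaries}\label{pre}

All functions are real valued. We extend the coefficients smoothly to $t\in\R$, so that they do not depend on $t$ for large $|t|$. We write $|\cdot|_t$ for the $g(t)$-norm of vectors and covectors, and $d$ for the differential in $x$. Put
\begin{equation}\label{P}
P=\partial_t^2-\Div\nabla_t+b_0\partial_t+b+c .
\end{equation}
The formal adjoint $P^*$ with respect to $\mathrm dt\dd x$ has the same form.

\subsection{Evolution operator and finite speed of propagation}
Let $\mathcal E[\tau,T]=C([\tau,T];H_0^1)\cap C^1([\tau,T];L^2)$. The Cauchy problem for $Pw=G$, with data in $H_0^1\times L^2$ and $G\in L^1(\tau,T;L^2)$, is well posed in this space in both time directions \cite{LM}. If $G=0$ and the data lie in $C_c^\infty(M^\circ)$, the solution is smooth. We denote the solution with zero data at time $\tau$ by
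\[
(\mathrm W_\tau G)(t)=\int_\tau^t\mathcal S(t,s)G(s)\dd s,
\]
where $\mathcal S$ is the evolution operator.

If $\partial M=\emptyset$, the energy estimate holds in every $H^{j+1}\times H^j$. We use two standard consequences for an equation $Py=f(t,x,y)$ with smooth $f$ and smooth data (see \cite[Chapter VI]{Ho3}). First, there is a unique local smooth solution, and it continues as long as it stays bounded. Second, suppose that this solution exists on $[\tau,T]$ and that $f_j\to f$ locally uniformly with all derivatives. Then for large $j$ the solution for $f_j$ with the same data exists on $[\tau,T]$, and it converges to $y$ in $C^\infty$. We refer to this as \emph{stability}.

For a piecewise smooth path $\gamma:[0,1]\to M$, let $\theta=\theta_{\gamma,\tau}$ solve $\theta'=|\gamma'|_\theta$, $\theta(0)=\tau$. The \emph{arrival time} and the \emph{domain of influence} are
\[
\Theta_\tau(x)=\inf\{\theta_{\gamma,\tau}(1):\gamma(0)\in\omega,\ \gamma(1)=x\},\qquad \Omega_\tau=\{x\in M:\Theta_\tau(x)<T\}.
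\]
For $x\in M^\circ$ it suffices to use smooth paths in $M^\circ$. If $g$ is static, $\Theta_\tau=\tau+\dist(\cdot,\omega)$. We regard $L^q(\Omega_\tau)$ as a subspace of $L^q(M)$.

\begin{lem}\label{lem:theta}
The function $\Theta_\tau$ is Lipschitz, and $|d\Theta_\tau(x)|_{\Theta_\tau(x)}\le1$ a.e. There is $\Lambda>0$ such that
\begin{equation}\label{shift}
\tau\le\Theta_\tau\le\Theta_{\tau+\delta}\le\Theta_\tau+\Lambda\delta\quad\text{for all }\tau\in\R,\ \delta>0.
\end{equation}
For $\tau<T$, the set $\Omega_\tau$ has full measure if and only if $\max_M\Theta_\tau\le T$.
\end{lem}
\begin{proof}
The first claim follows by appending short segments to a path. Nearly optimal paths have uniformly bounded length, so Gronwall's lemma gives \eqref{shift}. Let $\Theta_\tau(x)=T>\tau$. Going back along nearly optimal paths, we find points at any small distance $\varrho$ from $x$ where $\Theta_\tau\le T-\varrho/C$. Hence $d\Theta_\tau(x)\ne0$ whenever it exists. The differential of a Lipschitz function vanishes a.e. on each level set, so $\{\Theta_\tau=T\}$ is a null set. Since $\{\Theta_\tau>T\}$ is open, the last claim follows.
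\end{proof}

\begin{lem}\label{lem:speed}
Let $w\in\mathcal E[s,T']$ have zero Cauchy data at time $s$, with $Pw\in L^1(s,T';L^2)$. If $|Pw|\le K|w|$ a.e. on $\{t<\Theta_\tau(x)\}$ for some constant $K$, then $w=0$ on this set. In particular, if $T'=T$, then $w(T)$ and $w_t(T)$ vanish a.e. outside $\Omega_\tau$.
\end{lem}
\begin{proof}
Put $m=(\Theta_\tau(x)-t)_+$ and $e=w_t^2+|dw|_t^2+w^2$. Where $m>0$ we have $m_t=-1$ and, by Lemma \ref{lem:theta}, $|dm|_t\le1+Cm$. The energy identity with the Lipschitz weight $m$ gives
\[
\frac{\mathrm d}{\mathrm dt}\int_M me\dd x\le\int_{\{m>0\}}(-1+|dm|_t)\,e\dd x+C\int_Mme\dd x\le C'\int_Mme\dd x .
\]
Thus $me=0$. The last claim follows by continuity in time.
\end{proof}

We say that the coefficients of an operator are \emph{analytic in time} near a point if, in local coordinates, they extend to smooth functions that are holomorphic in $t$ on a complex neighbourhood.

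\begin{thm}[\cite{Ho2,RZ,Ta1,Ta2}; see also \cite{LL}]\label{thm:tataru}
Let $Q$ have the form \eqref{P}, and let $z_0\in\R\times M^\circ$. Assume that the coefficients are analytic in time near $z_0$, or that $n=1$. Let $\zeta$ be smooth, with $\zeta=0$ and $|\zeta_t|<|d\zeta|_t$ at $z_0$. If an $H^1$ solution of $Qv=0$ near $z_0$ vanishes where $\zeta>0$, then it vanishes near $z_0$.
\end{thm}

The surface $\{\zeta=0\}$ is then called \emph{timelike}. For $n=1$ the theorem is just local uniqueness for the hyperbolic Cauchy problem, with the roles of $t$ and $x$ exchanged.

\subsection{Resolvent operator and assumptions}
Let $\tau<T$. By Lemma \ref{lem:speed} we may define
\begin{gather*}
\mathrm L_\tau:L^2((\tau,T)\times\omega)\to L^2(\Omega_\tau),\qquad \mathrm L_\tau u=(\mathrm W_\tau u)(T),\\
\Psi_\tau=\mathrm L_\tau\mathrm L_\tau^*,\qquad \mathrm R(\lambda,\Psi_\tau)=(\lambda\mathrm I+\Psi_\tau)^{-1},\quad\lambda>0 .
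\end{gather*}
The delayed term is a map $F:\mathcal Y\to L^1(J;L^2)$, where $\mathcal Y$ is some class of functions on $[-\ell,T]\times M$.

\begin{Def}
A \emph{mild solution} of \eqref{sys} is a function $y\in\mathcal Y$ with the following properties. It satisfies \eqref{sysb} and \eqref{sysc}. On each $[s_i,t_{i+1}]$ it belongs to $\mathcal E[s_i,t_{i+1}]$, $f(\cdot,y)\in L^1(s_i,t_{i+1};L^2)$, and $y$ solves \eqref{sysa} with the Cauchy data given at $s_i$ by \eqref{sysb} or \eqref{sysc}.
\end{Def}

The control space is $\mathcal U=C_c^\infty((s_N,T)\times\omega)$. Each result below states which of the following assumptions it uses.

\begin{Ass}\label{ass}\leavevmode
\begin{itemize}
\item[\textit{(H0)}] The coefficients of $P$ are analytic in time near each point of $(s_N,T)\times M^\circ$, or $n=1$.
\item[\textit{(H1)}] The function $f$ is measurable, bounded, and uniformly Lipschitz in $y$.
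\item[\textit{(H2)}] We have $\partial M=\emptyset$, $n\ge2$ and $f\in C^\infty(J\times M\times\R)$. There are $p>1$, $p\neq2$, and a nowhere vanishing $\kappa\in C^\infty(J\times M)$ such that, for all $\alpha$ and $j$,
\[
|\partial_{t,x}^\alpha\partial_y^jf|\le C_{\alpha j}(1+|y|)^{p-j},\qquad \lim_{|y|\to\infty}\frac{f(t,x,y)}{|y|^{p-1}y}=\kappa(t,x).
\]
\item[\textit{(H3)}] There is $r>0$ with the following property. If $O\subset M$ is open, $t'\in\R$, and $y,\tilde y\in\mathcal Y$ agree a.e. on $\{t<t'\}\times O$, then $F[y]=F[\tilde y]$ a.e. on $\{t<t'+r\}\times O$.
\item[\textit{(H4)}] For every $u\in\mathcal U$ the system has a mild solution $y^u$, whose restriction to $[-\ell,s_N]$ and whose Cauchy data at $s_N$ do not depend on $u$.
\end{itemize}
\end{Ass}

\begin{rem}\label{rem:exist}
The conditions on $f$ in (H2) hold for every polynomial in $y$ of odd degree $p\ge3$ with smooth coefficients and nowhere vanishing leading coefficient. Assumption (H3) asks for neither a growth bound nor continuity. If $\mathcal Y=L^\infty(-\ell,T;H^1_0)$, then (H1) and (H3) imply (H4). Indeed, the solution up to time $t'$ determines $F[y]$ up to time $t'+r$, so one only has to solve finitely many equations with a Lipschitz nonlinearity and a known source.
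\end{rem}

\begin{Def}
Under (H4), the \emph{reachable set} is $\mathcal K=\{y^u(T):u\in\mathcal U\}$. The system \eqref{sys} is \emph{approximately controllable in $L^q$ on $[s_N,T]$} if $\mathcal K$ is dense in $L^q(M)$.
\end{Def}

\section{Approximate Controllability of the Semilinear Wave System}\label{main}

\subsection{Linear control problem}
We first show that the support of a wave cannot recede from a slice on which one Cauchy datum vanishes. Analyticity is not needed here.

\begin{lem}\label{lem:corner}
Let $Q$ have the form \eqref{P}, and let $v\in\mathcal E[\tau,T]$ solve $Qv=0$, with $v(T)=0$ or $v_t(T)=0$. Let $\sigma$ be smooth near $x_0\in M^\circ$, with $\sigma(x_0)=0$ and $d\sigma(x_0)\ne0$. Suppose that, near $(T,x_0)$, $v$ vanishes on $\{\sigma(x)<k(T-t)\}$ for some $k>0$. Then $v$ vanishes near $(T,x_0)$.
\end{lem}
\begin{proof}
Replace $t$ by $T-t$, so that we work in $t\ge0$ near $z_0=(0,x_0)$. In this proof $\nabla$, $\Box$ and the integrals refer to the metric $\mathsf g=-\mathrm dt^2+g$. The operator $Q+\Box$ has order one. In a chart, put
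\[
\psi=-\sigma+K(\sigma^2+t^2)-|x-x_0|^2,\qquad X=\nabla\psi .
\]
At $z_0$ we have $X=-\nabla\sigma$ and $\nabla^2\psi=B+2K(\mathrm d\sigma^2+\mathrm dt^2)$, with $B$ independent of $K$. Choose $\nu>0$ such that $B+\nu(\mathrm dt^2+g)$ is positive definite. For large $K\geq\nu$,
\begin{equation}\label{convex}
\nabla^2\psi+\nu\mathsf g\ \text{ is positive definite},\qquad(\nabla^2\psi-\nu\mathsf g)(X,X)>0
\end{equation}
at $z_0$. Hence \eqref{convex} holds uniformly on a small neighbourhood $W$ of $z_0$ in $\{t\ge0\}$.

Let $w$ be smooth and supported in $W$, with $w=0$ or $w_t=0$ on $\{t=0\}$. Since $\psi_t=0$ there, $z=e^{\lambda\psi}w$ satisfies the same condition. With $h_0=\frac12\Box\psi+\nu$ we have
\[
e^{\lambda\psi}\Box w=P_1z+P_2z+O(\lambda)z,\qquad P_1z=\Box z+\lambda^2\mathsf g(X,X)z,\quad P_2z=-2\lambda(Xz+h_0z).
\]
Integration by parts over $\{t>0\}$ gives
\begin{align*}
\int P_1z\,P_2z={}&2\lambda\int\Big[(\nabla^2\psi+\nu\mathsf g)(\nabla z,\nabla z)+z\,\mathsf g(\nabla h_0,\nabla z)\Big]\\
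&+2\lambda^3\int(\nabla^2\psi-\nu\mathsf g)(X,X)\,z^2 .
\end{align*}
There is no boundary contribution. Indeed, $X$ is tangent to $\{t=0\}$, so the only possible term is a multiple of $z_t(Xz+h_0z)$, which vanishes under either condition. By \eqref{convex}, after absorbing lower order terms, we obtain for large $\lambda$
\begin{equation}\label{carleman}
\int e^{2\lambda\psi}\big(\lambda w_t^2+\lambda|dw|^2+\lambda^3w^2\big)\le C\int e^{2\lambda\psi}|Qw|^2 .
\end{equation}

Take a cutoff $\chi$ supported in $W$, equal to $1$ near $z_0$, with $\chi_t=0$ on $\{t=0\}$. Approximating the nonzero Cauchy datum of $v$ by elements of $C_c^\infty(M^\circ)$, we see that \eqref{carleman} holds for $w=\chi v$. If $W$ is small, then on $W\cap\supp v$ we have $\sigma\ge kt\ge0$, and therefore $\psi\le-kt/2-|x-x_0|^2$. So $\psi\le-2\varepsilon$ on the support of $Qw=[Q,\chi]v$, for some $\varepsilon>0$. Letting $\lambda\to\infty$ gives $w=0$ where $\psi>-\varepsilon$.
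\end{proof}

\begin{thm}\label{thm:uc}
Assume (H0), and let $s_N\le\tau<T$. Let $v\in\mathcal E[\tau,T]$ solve $P^*v=0$ and vanish on $(\tau,T)\times\omega$. Suppose that $v(T)=0$, or that $v_t(T)=\beta v(T)$ for some $\beta\in C^\infty(M)$. Then $v=0$ on $\{\Theta_\tau(x)<t\le T\}$. In particular, $v(T)$ and $v_t(T)$ both vanish on $\Omega_\tau$.
\end{thm}
\begin{proof}
Replacing $v$ by $e^{(T-t)\beta}v$ preserves (H0) and the form of the equation, so we may take $\beta=0$. Let $Z$ be the relatively open set of points of $(\tau,T]\times M^\circ$ near which $v$ vanishes. Put
\[
U=\{x:(T,x)\in Z\},\qquad m(x)=\inf\{t>\tau:[t,T]\times\{x\}\subset Z\}\quad(x\in U).
\]
Then $U$ is open, $m:U\to[\tau,T)$ is upper semicontinuous, and $m=\tau$ on $\omega\subset U$.

\step{1}{The function $m$ is locally Lipschitz, and along every smooth path $\gamma$ in $U$,}
\begin{equation}\label{mpath}
(m\circ\gamma)'\le|\gamma'|_{m\circ\gamma}\quad\text{a.e.}
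\end{equation}
We claim that, for smooth $\zeta$,
\begin{equation}\label{visc}
|d\zeta(x)|_{m(x)}\le1\quad\text{whenever $m-\zeta$ has a local maximum at $x$.}
\end{equation}
We may assume $\zeta(x)=m(x)$. If $m(x)=\tau$, then $\zeta$ has a local minimum at $x$, so $d\zeta(x)=0$. Otherwise $(m(x),x)\notin Z$, although $v=0$ on $\{t>\zeta\}$ near this point. By Theorem \ref{thm:tataru} the graph of $\zeta$ is not timelike there, which is \eqref{visc}.

We continue with an argument familiar from the theory of viscosity solutions. Fix a Euclidean norm in a chart, and a closed ball in $U$ with centre $x_1$ and radius $R$. Let $K$ be such that, at every point $x$ of the ball, covectors with $|\xi|_{m(x)}\le1$ have Euclidean norm less than $K$. Take a smooth $\varrho$ with $\varrho(s)=Ks$ on $[0,R/2]$, $\varrho'\ge K$ and $\varrho(R)>T-\tau$. The function $m(x)-\varrho(|x-x_1|)$ attains its maximum over the ball. It cannot do so on the boundary, nor, by \eqref{visc}, at an interior point other than $x_1$. Hence
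\[
m(x)\le m(x_1)+K|x-x_1|\quad\text{for }|x-x_1|\le R/2 .
\]
Taking $K$ large shows that $m$ is locally Lipschitz. Since $m$ is now continuous, we may repeat the argument with the norm given by $g(m(x_1))$ at $x_1$, any $K>1$, and small $R$. This proves \eqref{mpath}.

\step{2}{If a path leaves $U$ too early, the support of $v$ recedes.}
Let $\gamma$ be a smooth path in $M^\circ$ that starts in $\omega$, and suppose that $\theta=\theta_{\gamma,\tau}$ satisfies $\theta(1)<T-3\varepsilon$ for some $\varepsilon>0$. By \eqref{mpath} and comparison, $m\circ\gamma\le\theta$ as long as $\gamma$ stays in $U$.

Suppose that $\gamma$ leaves $U$. In a chart around the first exit point, let $x_1$ be a slightly earlier point of $\gamma$, and let $B(x_1,R)$ be the largest open ball about $x_1$ contained in $U$. We can make $R$ as small as we wish. So \eqref{mpath} gives $m<T-2\varepsilon$ on this ball. There is a point $x_0\notin U$ with $|x_0-x_1|=R$.

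For $R/2<R'<R$ and $0\le\mu\le\mu_0$, consider the compact sets
\[
E_\mu=\{T-2\varepsilon\le t\le T,\ |x-x_1|\le R'+\mu(T-t)(t-T+2\varepsilon)\}.
\]
Fix $\mu_0>0$, independent of $R'$, so small that these sets lie in the chart and have timelike lateral boundaries. We have $E_0\subset Z$, and all $E_\mu$ have the same top and bottom faces. If $E_{\mu_0}\not\subset Z$, there is a least $\mu>0$ with $E_\mu\not\subset Z$. The interior of this $E_\mu$ lies in $Z$, and a point of $E_\mu\setminus Z$ lies on the lateral boundary with $T-2\varepsilon<t<T$. This contradicts Theorem \ref{thm:tataru}. Thus $E_{\mu_0}\subset Z$. Letting $R'\to R$, we find that
\[
v=0\quad\text{where }\ |x-x_1|-R<\mu_0\varepsilon(T-t),\quad T-\varepsilon<t\le T .
\]

\step{3}{Conclusion.}
Lemma \ref{lem:corner}, with $\sigma=|x-x_1|-R$, now gives $x_0\in U$, a contradiction. So $\gamma$ stays in $U$, and $m(\gamma(1))\le\theta(1)$. Taking the infimum over paths, we get $\Omega_\tau\cap M^\circ\subset U$ and $m\le\Theta_\tau$ there.
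\end{proof}

\begin{cor}\label{cor:lin}
Assume (H0), and let $s_N\le\tau<T$. Then $\mathrm L_\tau$ has dense range in $L^2(\Omega_\tau)$, and $\lambda\mathrm R(\lambda,\Psi_\tau)\to0$ strongly on $L^2(\Omega_\tau)$ as $\lambda\downarrow0$. The range is dense in $L^2(M)$ if and only if $\max_M\Theta_\tau\le T$.
\end{cor}
\begin{proof}
Let $v_1\in L^2(\Omega_\tau)$. By Green's formula, $\mathrm L_\tau^*v_1$ is the restriction to $(\tau,T)\times\omega$ of the solution of $P^*v=0$, $v(T)=0$, $v_t(T)=-v_1$. So $\mathrm L_\tau^*$ and $\Psi_\tau$ are injective by Theorem \ref{thm:uc}. The remaining claims follow from the spectral theorem and Lemma \ref{lem:theta}.
\end{proof}

\begin{rem}
After reversing time, Theorem \ref{thm:uc} applies to the damped wave equation with smooth time-independent coefficients and initial data $(v_0,-b_0v_0)$, as in \cite{AP,Hom}. The values of the solution on $(0,T)\times\omega$ determine $v_0$ at all points at distance less than $T$ from $\omega$.
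\end{rem}

\subsection{Bounded nonlinearities}
The next lemma is the resolvent argument of \cite{ASMD,Ma}, restricted to a domain of influence.

\begin{lem}\label{lem:bounded}
Assume (H0) and (H1). Let $s_N\le\tau<T$, $y\in\mathcal E[\tau,T]$, $v_0\in L^2(\Omega_\tau)$ and $\varepsilon>0$. There is $u\in C_c^\infty((\tau,T)\times\omega)$ such that the solution of
\begin{equation}\label{pert}
Pw=f(\cdot,y+w)-f(\cdot,y)+u,\qquad w(\tau)=w_t(\tau)=0,
\end{equation}
satisfies $\norm{w(T)-v_0}_{L^2}<\varepsilon$.
\end{lem}
\begin{proof}
Let $\mathcal C$ be the closed convex set of those $G\in L^2((\tau,T)\times M)$ that satisfy $|G|\le2\sup|f|$ and vanish on $\{t<\Theta_\tau\}$. By the Rellich and Arzel\`a--Ascoli theorems, $\mathrm W_\tau$ is compact from $L^2((\tau,T)\times M)$ to $C([\tau,T];L^2)$. With Lemma \ref{lem:speed}, this shows that the functions $v_G=v_0-(\mathrm W_\tau G)(T)$, $G\in\mathcal C$, form a relatively compact subset of $L^2(\Omega_\tau)$. The operators $\lambda\mathrm R(\lambda,\Psi_\tau)$ are contractions. So Corollary \ref{cor:lin} gives a single $\lambda>0$ with $\norm{\lambda\mathrm R(\lambda,\Psi_\tau)v_G}_{L^2}<\varepsilon$ for all $G\in\mathcal C$. Put
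\[
u_G=\mathrm L_\tau^*\mathrm R(\lambda,\Psi_\tau)v_G,\qquad w_G=\mathrm W_\tau(G+u_G).
\]
Then $w_G(T)-v_0=-\lambda\mathrm R(\lambda,\Psi_\tau)v_G$, and $w_G=0$ on $\{t<\Theta_\tau\}$. The map $G\mapsto f(\cdot,y+w_G)-f(\cdot,y)$ is continuous and compact from $\mathcal C$ to itself. By Schauder's theorem it has a fixed point, which gives a control in $L^2$. The solution of \eqref{pert} depends continuously on $u\in L^2$, so we may take $u$ smooth and compactly supported.
\end{proof}

\subsection{Superlinear nonlinearities}
Here no unique continuation property is assumed. We write $M_\tau=[\tau,T]\times M$.

\begin{thm}\label{thm:super}
Assume (H2), and let $1<q<p$ and $0\le\tau<T$. Let $y^0\in C^\infty(M_\tau)$ solve $Py^0=f(\cdot,y^0)+G_0$, where $G_0\in C^\infty(M_\tau)$. For all $v_0,v_1\in L^q(\Omega_\tau)$ and $\varepsilon>0$, there are $u\in C_c^\infty((\tau,T)\times\omega)$ and a solution $y\in C^\infty(M_\tau)$ of
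\[
Py=f(\cdot,y)+G_0+u,
\]
with the same Cauchy data as $y^0$ at time $\tau$, such that
\[
\norm{y(T)-y^0(T)-v_0}_{L^q}+\norm{y_t(T)-y^0_t(T)-v_1}_{W^{-1,q}}<\varepsilon .
\]
The pairs $(y(T),y_t(T))$ given by such controls and solutions are dense in $L^q(M)\times W^{-1,q}(M)$ if and only if $\max_M\Theta_\tau\le T$.
\end{thm}
\begin{proof}
We absorb $G_0$ into $f$. Let $\mathcal T$ be the set of smooth functions on $M_\tau$ with the same Cauchy data as $y^0$ at time $\tau$. Put
\[
\mathcal O=(\tau,T)\times\omega,\qquad\mathcal N(y)=Py-f(\cdot,y),\qquad [w]=\norm{w(T)}_{L^q}+\norm{w_t(T)}_{W^{-1,q}} .
\]
Call a linear space $\mathcal G$ with $C_c^\infty(\mathcal O)\subset\mathcal G\subset C^\infty(M_\tau)$ \emph{attainable} if every $y\in\mathcal T$ with $\mathcal N(y)\in\mathcal G$ is a limit, for the seminorm $[\,\cdot\,]$, of functions $\tilde y\in\mathcal T$ with $\mathcal N(\tilde y)\in C_c^\infty(\mathcal O)$. The space $C_c^\infty(\mathcal O)$ is attainable. By stability, the closure in $C^\infty(M_\tau)$ of an attainable space is attainable. We shall enlarge $C_c^\infty(\mathcal O)$ one direction at a time.

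\step{1}{Beams.}
Let $h(t,x,\xi)=|\xi|_t$. The projections of its Hamiltonian trajectories are called \emph{rays}. Their graphs are the null geodesics of $\mathsf g=-\mathrm dt^2+g(t)$, parametrized by $t$. A \emph{phase} is a smooth solution of $\varphi_t=-|d\varphi|_t\ne0$. It is constant along its rays, which are the integral curves of
\[
\mathrm Z=\partial_t+Y,\qquad Y=\nabla_t\varphi/|d\varphi|_t .
\]
For $U(t,x,\theta)$ with period $1$ in $\theta$, and $\delta>0$, write $U^\delta=U(t,x,\varphi/\delta)$. Then
\begin{equation}\label{conj}
P(U^\delta)=\big(\delta^{-1}\mathcal L\partial_\theta U+PU\big)^\delta,\qquad\mathcal L=2\varphi_t\mathrm Z+(P-c)\varphi .
\end{equation}
We have $\varphi_{tt}-\Div\nabla_t\varphi=\mathrm Z\varphi_t+\varphi_t\Div Y$. Differentiating the equation for $\varphi$ in $t$ gives $\mathrm Z\varphi_t=-h_t(t,x,d\varphi)$. Hence
\begin{equation}\label{transport}
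\mathcal L=2\varphi_t\big(\mathrm Z+\tfrac12\Div Y+\mu(t,x,d\varphi)\big),
\end{equation}
where $\mu$ is a smooth function on $\R\times(T^*M\setminus0)$ that depends only on $P$.

Call a nonnegative function \emph{flat} if all its positive powers are smooth. The usual cutoffs built from $e^{-1/s}$ are flat. A \emph{beam} consists of the following objects.
\begin{itemize}
\item Times $\tau<\tau_0<\tau_1<T$, a ball $B\subset\R^n$, and a smooth family of embeddings $X(t,\cdot):B\to M$, $\tau_0\le t\le T$, with $X(t,B)\subset\omega$ for $t\le\tau_1$.
\item A phase $\varphi$ on the tube $\{(t,X(t,z))\}$ whose rays are the curves $X(\cdot,z)$.
\item A flat function $a$ on $M_\tau$, with $\mathcal La=0$ for $t\ge\tau_1$, supported in a set $\mathcal W=\{(t,X(t,z)):t\ge\tau_0',\ z\in B_0\}$, where $\tau_0'>\tau_0$ and $B_0\subset B$ is compact.
\end{itemize}
In Steps (2) and (3) we prove that, for any beam,
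\begin{equation}\label{claim}
\mathcal G\text{ is attainable}\quad\Longrightarrow\quad\mathcal G+\R\,\kappa a^p\text{ is attainable}.
\end{equation}
So let $y\in\mathcal T$ and $\mathcal N(y)=G+\lambda\kappa a^p$, with $G\in\mathcal G$ and $\lambda\in\R$.

\step{2}{The averaged equation.}
Choose $\vartheta\in C_c^\infty(0,1)$ with $\int\vartheta=0$ and $\int|\vartheta|^{p-1}\vartheta=\lambda$. For instance, take a suitable multiple of the difference of two disjoint bumps, one twice as high and half as wide as the other. For $A\ge1$, let $V_A$ be the $1$-periodic function equal to $A\vartheta(A^p\theta)$ on $[0,1]$. It has mean zero, and
\begin{equation}\label{small}
\norm{V_A}_{L^q(0,1)}=A^{1-p/q}\norm{\vartheta}_{L^q}\to0\quad\text{as }A\to\infty .
\end{equation}
For $s\in\R$ put $\bar f_A(t,x,s)=\int_0^1f(t,x,s+aV_A(\theta))\dd\theta$. Then
\[
\bar f_A-f=A^{-p}\int_0^1\big[f(t,x,s+Aa\vartheta(\theta))-f(t,x,s)\big]\dd\theta\longrightarrow\lambda\kappa a^p
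\]
pointwise, by (H2) and dominated convergence.

We check that all derivatives remain bounded when $s$ is bounded. Writing $a$ as a high power of a smooth function, we get $|\partial^\alpha a|\le Ca^{1-\eta}$ for every $\alpha$ and every $\eta\in(0,1)$. Let $\nu\in\R$. A derivative of $f(t,x,s+\nu a)$ in $(t,x,s)$ is a sum of terms, each containing a derivative of $f$ of some order $j$ in the last variable and $j$ derivatives of $s+\nu a$. Choose $\eta$ with $j\eta\le p$. Since $1+|s+\nu a|$ is comparable to $1+|\nu|a$, such a term is at most
\[
C(1+|\nu|a)^{p-j}(1+|\nu|a^{1-\eta})^j\le C(1+|\nu|)^{j\eta}(1+|\nu|a)^{p-j\eta}\le C(1+|\nu|)^p .
\]
Taking $\nu=A\vartheta(\theta)$ gives the required bound. Thus $\bar f_A\to f+\lambda\kappa a^p$ locally uniformly with all derivatives. By stability, for large $A$ there is $\bar y_A\in\mathcal T$ with
\begin{equation}\label{avg}
P\bar y_A=\bar f_A(\cdot,\bar y_A)+G,\qquad\bar y_A\to y\ \text{ in }C^\infty(M_\tau).
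\end{equation}

\step{3}{Exact oscillating solutions.}
Fix $A$ and an integer $k>n/2$, and put $I=3k+1$. We construct smooth profiles $U_j(t,x,\theta)$, $0\le j\le I$, which do not depend on $\theta$ outside $\mathcal W$. We start with $U_0=\bar y_A+aV_A$. Let $f_j$ be the coefficient of $\delta^j$ in the Taylor expansion of $f(\cdot,\sum_i\delta^iU_i)+G$. For $j\ge1$ it equals $f_y(\cdot,U_0)U_j$ plus a smooth function of $t,x,U_0,\dots,U_{j-1}$. By \eqref{avg}, $PU_0-f_0$ has mean zero in $\theta$.

Suppose that $U_0,\dots,U_j$ are known and that $PU_j-f_j$ has mean zero. It is then supported in $\mathcal W$. Integrating in $\theta$, and along the rays from $t=\tau_0$, we find a profile $U^*_{j+1}$ of mean zero, supported in $\mathcal W$, with
\[
\mathcal L\partial_\theta U^*_{j+1}=f_j-PU_j .
\]
Put $U_{j+1}=U_{j+1}^*+\bar U_{j+1}(t,x)$. The condition that $PU_{j+1}-f_{j+1}$ have mean zero is a linear wave equation for $\bar U_{j+1}$ with smooth coefficients and source. We solve it on $M_\tau$ with zero Cauchy data. This completes the induction.

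By \eqref{conj}, the function $y_{\rm app}=\sum_{j\le I}\delta^jU_j^\delta\in\mathcal T$ satisfies
\[
\mathcal N(y_{\rm app})=G+u_\delta+R_\delta,\qquad u_\delta=\delta^{-1}(\mathcal La)V_A'(\varphi/\delta)\in C_c^\infty(\mathcal O),
\]
with $|\partial^\alpha y_{\rm app}|\le C_\alpha\delta^{-|\alpha|}$ and $|\partial^\alpha R_\delta|\le C_\alpha\delta^{I-|\alpha|}$ for $0<\delta\le1$. Let $w$ be the local smooth solution, with zero Cauchy data, of
\[
Pw=f(\cdot,y_{\rm app}+w)-f(\cdot,y_{\rm app})-R_\delta=f_y(\cdot,y_{\rm app})w+w^2f_*(\cdot,y_{\rm app},w)-R_\delta ,
\]
where $f_*$ is smooth. Put $E=\sum_{j=0}^k\delta^j(\norm{w}_{H^{j+1}}+\norm{w_t}_{H^j})$. By Leibniz' rule, $\delta^j\norm{f_y(\cdot,y_{\rm app})w}_{H^j}\le CE$ for $j\le k$. As long as $E\le\delta^{3k}$ we have $\norm w_{H^k}\le1$, and Moser's inequality gives
\[
\norm{w^2f_*}_{H^k}\le C\delta^{-k}\norm w_{H^k}^2\le C\delta^{-3k}E^2\le CE .
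\]
The energy estimate then yields $E(t)\le C\int_\tau^t(E+\delta^I)$, so $E\le C\delta^{3k+1}$. For small $\delta$, a continuity argument shows that $w$ exists on $[\tau,T]$ and obeys this bound. Thus $y_\delta=y_{\rm app}+w\in\mathcal T$ and $\mathcal N(y_\delta)=G+u_\delta\in\mathcal G$.

If $U$ is supported in $\mathcal W$, then $\partial_t(U^\delta)=(\mathrm ZU)^\delta-Y(U^\delta)$, because $\mathrm Z\varphi=0$. Hence
\[
[U^\delta]\le C\big(\|U^\delta(T)\|_{L^q}+\|(\mathrm ZU)^\delta(T)\|_{L^q}\big).
\]
So the terms with $j\ge1$ contribute $O(\delta)$ to $[y_\delta-\bar y_A]$, and so does $w$. Since $d\varphi\neq0$, averaging in the remaining term $aV_A(\varphi/\delta)$ gives
\[
\limsup_{\delta\to0}\,[y_\delta-\bar y_A]\le C\norm{V_A}_{L^q(0,1)},
\]
with $C$ independent of $A$. By \eqref{small} and \eqref{avg}, $[y_\delta-y]$ is as small as we wish if we choose first $A$ and then $\delta$. As $\mathcal G$ is attainable, this proves \eqref{claim}.

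Let $\mathcal G_\infty$ be the closed linear span in $C^\infty(M_\tau)$ of $C_c^\infty(\mathcal O)$ and of the functions $\kappa a^p$ for all beams. By \eqref{claim} and induction, $\mathcal G_\infty$ is attainable.

\step{4}{For a.e. $x_0\in\Omega_\tau$, some ray from $\mathcal O$ to $(T,x_0)$ belongs to a phase defined along its whole length.}
Fix a countable dense subset of $\omega$. For $x_*$ in this set, let $\Gamma_t(t',\eta)$ be the position at time $t$ of the ray that leaves $x_*$ at time $t'$ with covector $\eta$. Here $\eta$ ranges over a fixed sphere in $T^*_{x_*}M$. By Sard's theorem, almost every $x_0\in\Omega_\tau$ differs from all $x_*$ and is a regular value of all the maps $\Gamma_T$. Fix such a point.

Since $\Theta_\tau(x_0)<T$, there are $x_*$ and $t'>\tau$ such that a future directed causal curve joins $(t',x_*)$ to $(T,x_0)$. The spacetime $(\R\times M,\mathsf g)$ is globally hyperbolic, so its causal relation is closed. Hence there is a largest such time $t_*<T$. No timelike curve joins $(t_*,x_*)$ to $(T,x_0)$. A causal curve between such points is, up to parametrization, a null geodesic with no point conjugate to its starting point before its endpoint \cite[Theorem 10.51]{ON}. Write this ray as $\Gamma_t(t_*,\eta_*)$.

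Let $\xi(t)$ be the covector along $\Gamma_t(t',\eta)$. The flow of the homogeneous Hamiltonian $h$ preserves the form $\xi\,\mathrm dx$, so
\begin{equation}\label{liouville}
\xi(t)\cdot\partial_\eta\Gamma_t=0,\qquad\xi(t)\cdot\partial_{t'}\Gamma_t=-|\eta|_{t'} .
\end{equation}
For $t_*<t<T$, the absence of conjugate points makes $\partial_\eta\Gamma_t$ injective at $(t_*,\eta_*)$. By \eqref{liouville}, $\Gamma_t$ is then a local diffeomorphism there. The same holds for $t=T$, because $x_0$ is a regular value.

Choose $t_*<\tau_0<\tau_1<T$ such that the ray lies in $\omega$ on $[\tau_0,\tau_1]$. The formula $\varphi^0(t,\Gamma_t(t',\eta))=t_*-t'$ defines a smooth function near the part of the ray over $[\tau_0,T]$. By \eqref{liouville}, $d\varphi^0=\xi(t)/|\eta|_{t'}$. Since $\varphi^0$ is constant along these rays, it is a phase.

\step{5}{For such $x_0$, the space $\mathcal G_\infty$ contains every $G\in C^\infty(M_\tau)$ supported close enough to $(T,x_0)$.}
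Take coordinates $z$ on $M$ centred at the position of the ray at time $\tau_0$, with $z_1=\varphi^0(\tau_0,\cdot)$. Let $(X,\Xi)(t,z,\zeta)$ be the trajectory of $h$ through $(z,\zeta)$ at time $\tau_0$. The map $X(t,\cdot,e_1)$ is the flow of the vector field $Y$ of $\varphi^0$. So $X_z(t,0,e_1)$ is invertible for $\tau_0\le t\le T$.

By compactness, there are small balls $B$ about $0$ and $B'$ about $e_1$ with the following property. For small $|\sigma|$ and $\xi$ in the doubled ball $2B'$, the maps
\begin{equation}\label{family}
z\mapsto X(t,z,\zeta),\qquad\zeta=\xi+\sigma z_2e_2,
\end{equation}
embed $B$ for $\tau_0\le t\le T$, with image in $\omega$ for $t\le\tau_1$. Here we use $n\ge2$. The method of characteristics gives a phase on the resulting tube with initial value $\xi\cdot z+\sigma z_2^2/2$.

Let $D(t,z,\zeta)>0$ be the Jacobian of $X(t,\cdot,\zeta)$ for fixed $\zeta$, relative to $\mathrm dx$ and $\mathrm dz$, and put
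\[
S(t,z,\zeta)=e_2\cdot X_z^{-1}X_\zeta e_2 .
\]
The differential of \eqref{family} is a rank one perturbation of $X_z$, and its Jacobian is $D(1+\sigma S)$. We claim that
\begin{equation}\label{mono}
\partial_tS>0\quad\text{on }[\tau_0,T]\times B\times B' .
\end{equation}
In local coordinates, the linearized Hamilton equations give
\[
\partial_t(X_z^{-1}X_\zeta)=X_z^{-1}h_{\xi\xi}\,(\Xi_\zeta-\Xi_zX_z^{-1}X_\zeta)=X_z^{-1}h_{\xi\xi}X_z^{-\top}.
\]
The second equality uses the symplectic relations $X_z^\top\Xi_\zeta-\Xi_z^\top X_\zeta=\mathrm I$ and $X_z^\top\Xi_z=\Xi_z^\top X_z$. The matrix $h_{\xi\xi}$ is nonnegative with kernel $\R\Xi$, and $X_z^\top\Xi=\zeta$. Since $\zeta\in B'$ is not parallel to $e_2$, \eqref{mono} follows.

Along a ray, $\Div Y$ is the logarithmic derivative of the Jacobian. Put
\[
m_0(t,z,\zeta)=D^{-1/2}\exp\Big(-\int_{\tau_0}^t\mu(t',X,\Xi)\dd t'\Big).
\]
Let $\alpha\in C_c^\infty(B\times B')$ be flat. Fix a flat function $\chi(t)$ that vanishes near $\tau_0$ and equals $1$ for $t\ge\tau_1$. By \eqref{transport}, the formula
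\[
a_{\xi,\sigma}(t,X)=(\chi\alpha)^{1/p}m_0\,(1+\sigma S)^{-1/2},\qquad\zeta=\xi+\sigma z_2e_2,
\]
defines the amplitude of a beam. For small $|\sigma|$ it vanishes unless $\xi$ lies in a compact subset of $2B'$.

For smooth $\Phi$ with compact support in $(\tau_0,T]\times B\times B'$, define its push-forward $\Pi\Phi$ by
\[
\int_{M_\tau}v\,\Pi\Phi\dd x\dd t=\int v(t,X(t,z,\zeta))\,\Phi(t,z,\zeta)\dd z\dd\zeta\dd t\quad\text{for all }v\in C(M_\tau).
\]
Each $X(t,\cdot,\zeta)$ is an embedding, so $\Pi\Phi\in C^\infty(M_\tau)$. The map $\Pi$ is continuous in the $C^\infty$ topologies on functions supported in a fixed compact set. Put $m_1=\kappa(t,X)m_0^pD$, which vanishes nowhere. The changes of variables $x\to z$ and $\xi\to\zeta$ give
\[
\int_{2B'}\kappa a_{\xi,\sigma}^p\dd\xi=\Pi\big(\chi\alpha m_1(1+\sigma S)^{1-p/2}\big).
\]
The left side lies in $\mathcal G_\infty$, as a limit of Riemann sums. So do all its derivatives in $\sigma$ at $\sigma=0$. Since $p>1$ and $p\ne2$, the exponent $1-p/2$ is not a nonnegative integer. Therefore
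\begin{equation}\label{moments}
\Pi(\chi\alpha m_1S^j)\in\mathcal G_\infty,\qquad j=0,1,2,\dots
\end{equation}
Any $\alpha\in C_c^\infty(B\times B')$ is a difference of flat functions. Indeed, $\alpha=\alpha_1(C+\alpha/\alpha_1)-C\alpha_1$, where $\alpha_1\in C_c^\infty(B\times B')$ is flat and positive on $\supp\alpha$, and $C$ is large. So \eqref{moments} holds for all $\alpha\in C_c^\infty(B\times B')$.

Now let $\Phi$ be smooth with compact support in $(\tau_1,T]\times B\times B'$, and choose $\alpha$ with $\chi\alpha\Phi=\Phi$. By \eqref{mono}, $(S,z,\zeta)$ is a system of coordinates. By Weierstrass' theorem, $\Phi/m_1$ is a $C^\infty$ limit on $[\tau_0,T]\times\supp\alpha$ of polynomials in $(S,z,\zeta)$. Hence \eqref{moments} gives $\Pi\Phi\in\mathcal G_\infty$.

Finally, take $\beta\in C_c^\infty(B')$ with integral $1$, supported close to $e_1$. If $G$ is supported close enough to $(T,x_0)$, then $\Phi=G(t,X)D\beta(\zeta)$ has support as above and $\Pi\Phi=G$.

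\step{6}{Conclusion.}
The points $x_0\in\Omega_\tau$ with the property stated in Step (5) form an open set $\Omega'$ of full measure in $\Omega_\tau$. By density we may assume that $v_0,v_1\in C_c^\infty(\Omega')$. Put
\[
y=y^0+\chi_1(t)\big(v_0+(t-T)v_1\big),
\]
where $\chi_1=1$ near $T$ and $\chi_1$ is supported close to $T$. Then $y\in\mathcal T$, and $\mathcal N(y)$ is supported in $\supp(y-y^0)$. By a partition of unity, $\mathcal N(y)\in\mathcal G_\infty$. Since $\mathcal G_\infty$ is attainable, the approximation follows. The last assertion follows from Lemmas \ref{lem:theta} and \ref{lem:speed} and the density of $L^q$ in $W^{-1,q}$.
\end{proof}

\subsection{Approximate controllability of the system with delay}
We now return to the full system. Here $y^0$ is the solution $y^u$ with $u=0$.

\begin{thm}\label{thm:main}
Assume (H3), (H4), and one of the following:
\begin{itemize}
\item[(a)] (H0) and (H1) hold, and $q=2$;
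\item[(b)] (H2) holds, $1<q<p$, and $y^u$ and $F[y^u]$ are smooth on $[s_N,T]\times M$ for every $u\in\mathcal U$.
\end{itemize}
Then the closure of $\mathcal K$ in $L^q(M)$ is $y^0(T)+L^q(\Omega_{s_N})$. In particular, the system \eqref{sys} is approximately controllable in $L^q$ on $[s_N,T]$ if and only if
\begin{equation}\label{causal}
\max_M\Theta_{s_N}\le T .
\end{equation}
\end{thm}
\begin{proof}
In case (b) the functions compared below are bounded on $[s_N,T]\times M$. So in both cases $f$ is Lipschitz on the relevant range, and Lemma \ref{lem:speed} applies.

\step{1}{The delayed term lags behind the front.}
Let $\tau\ge s_N$, and let $u,\tilde u\in\mathcal U$ differ only in $(\tau,T)\times\omega$. Suppose that $y^u=y^{\tilde u}$ on $\{t<\min(\Theta_\tau,t')\}$, as is the case for $t'=s_N$. By (H3) and the continuity of $\Theta_\tau$, we have $F[y^u]=F[y^{\tilde u}]$ on $\{t<\min(\Theta_\tau,t')+r\}$. Lemma \ref{lem:speed}, applied on $[s_N,\min(t'+r,T)]$, shows that our supposition holds with $t'+r$ in place of $t'$. After finitely many steps we obtain
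\begin{equation}\label{lag}
y^u=y^{\tilde u}\ \text{ on }\{t<\Theta_\tau\},\qquad F[y^u]=F[y^{\tilde u}]\ \text{ on }\{t<\Theta_\tau+r\}.
\end{equation}
With $\tau=s_N$ and $\tilde u=0$, this gives $\mathcal K\subset y^0(T)+L^q(\Omega_{s_N})$.

\step{2}{Removing the error layer by layer.}
Let $y_T\in y^0(T)+L^q(\Omega_{s_N})$ and $\varepsilon>0$. Put $\tau_j=s_N+jr/\Lambda$, so that $\Theta_{\tau_{j+1}}\le\Theta_{\tau_j}+r$ by \eqref{shift}. Let $j_*$ be the first index with $\tau_{j_*}\ge T$. It does not depend on $\varepsilon$. We construct $u_j\in\mathcal U$, $0\le j\le j_*$, such that
\begin{equation}\label{layer}
\norm{y_T-y^{u_j}(T)}_{L^q(M\setminus\Omega_{\tau_j})}\le j\varepsilon .
\end{equation}

Take $u_0=0$. Given $u_j$ with $j<j_*$, let $v_0$ be the restriction of $y_T-y^{u_j}(T)$ to $\Omega_{\tau_j}$. In case (a) we apply Lemma \ref{lem:bounded}. In case (b) we apply Theorem \ref{thm:super} to the solution $y^{u_j}$, with $G_0=F[y^{u_j}]+u_j$. Either result provides $u\in C_c^\infty((\tau_j,T)\times\omega)$ and a solution $w$ of \eqref{pert}, with $\tau=\tau_j$ and $y=y^{u_j}$, such that $\norm{w(T)-v_0}_{L^q}<\varepsilon$.

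Extend $w$ by zero to $[s_N,\tau_j]$, and put $z=y^{u_j}+w$ and $u_{j+1}=u_j+u$. Then
\[
Pz=f(\cdot,z)+F[y^{u_j}]+u_{j+1},\qquad\norm{y_T-z(T)}_{L^q(M)}\le(j+1)\varepsilon .
\]
The true solution $y^{u_{j+1}}$ has the same data at $s_N$ and solves the same equation with $F[y^{u_{j+1}}]$ in place of $F[y^{u_j}]$. By \eqref{lag}, these two sources agree on $\{t<\Theta_{\tau_{j+1}}\}$. By Lemma \ref{lem:speed}, $y^{u_{j+1}}(T)=z(T)$ a.e. outside $\Omega_{\tau_{j+1}}$. This proves \eqref{layer} for $j+1$.

Since $\Omega_{\tau_{j_*}}=\emptyset$, the distance from $y_T$ to $\mathcal K$ is at most $j_*\varepsilon$. As $\varepsilon$ is arbitrary, $y_T\in\overline{\mathcal K}$. The last assertion follows from Lemma \ref{lem:theta}.
\end{proof}

\section{Application}\label{app}

For a static metric put $L=\max_{x\in M}\dist(x,\omega)$. Condition \eqref{causal} then reads $T-s_N\ge L$.

\begin{Ex}[Delayed terms of any growth]
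On $M=\R/2\pi\mathbb Z$, consider the following variant of the model in \cite{ASMD}:
\[
y_{tt}=y_{xx}+b_1(t)y_x+k_0\sin y+\Phi(t,x,y(t-r,x))+u,
\]
with the conditions \eqref{sysb} and \eqref{sysc}. Here $0<r\le\ell$, $b_1$ is smooth, $\Phi$ is any continuous function, and $\omega$ is an arc of length $l$. Since $H^1\subset L^\infty$, Remark \ref{rem:exist} gives (H4). By Theorem \ref{thm:main}(a), the system is approximately controllable in $L^2$ on $[s_N,T]$ if and only if $T-s_N\ge\pi-l/2$.

On a closed manifold of any dimension, assume (H0), take $f=0$, and let $\Phi$ be any smooth function, for instance $\Phi=\exp(y^2)$. Fix an integer $k>n/2$, and let the history and the impulses satisfy the conditions of Section \ref{intro} with $H^k$, $H^{k-1}$ in place of $H^1_0$, $L^2$. The method of steps gives (H4) with $\mathcal Y=L^\infty(-\ell,T;H^k)$. So \eqref{causal} is again necessary and sufficient for approximate controllability in $L^2$.
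\end{Ex}

\begin{Ex}[The velocity cannot be included in Theorem \ref{thm:main}(a)]
Let $M=\R/2\pi\mathbb Z$, $P=\partial_t^2-\partial_x^2$, $f=0$, $N=0$, $0<r=\ell<1$ and $T>2r$. Let $\omega$ be disjoint from $[-2r,2r]$. Take the free wave with data $(0,\beta)$ at time $T-r$, where $\beta\in C_c^\infty(-r/8,r/8)$ and $\int\beta=2$. Multiply it by a smooth function of $t$ that vanishes for $t\le T-9r/8$ and equals $1$ for $t\ge T-r$, and call the result $v$.

Then $v=0$ on $J\times\omega$, and $Pv$ is supported in $[T-9r/8,T-r]\times[-r/4,r/4]$. By d'Alembert's formula, $v=1$ on the translate of this rectangle by $r$ in time. Define
\[
F[y](t,x)=(Pv)(t-r,x)\,y(t-r,x).
\]
This linear term satisfies (H3). For every controlled solution, $\iint(Py)v=\iint F[y]\,v=\iint y\,Pv$. Green's formula gives
\[
\int_M\big(y_t(T)v(T)-y(T)v_t(T)\big)\dd x=0 .
\]
Thus, however large $T$ is, there is a delayed term that confines $(y(T),y_t(T))$ to a closed hyperplane.
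\end{Ex}

\begin{Ex}[The cubic wave equation]
Let $(M,g)$ be any closed connected Riemannian manifold of dimension $n\ge2$, and consider
\[
y_{tt}-\Delta_gy\pm y^3=u,\qquad u\in C_c^\infty((0,T)\times\omega).
\]
Start from smooth data whose uncontrolled solution stays smooth on $J$. Zero data are admissible for both signs, and all smooth data are admissible for the sign $+$ when $n\le3$. By Theorem \ref{thm:super}, the final pairs $(y(T),y_t(T))$ of smooth controlled solutions are dense in $L^2\times H^{-1}$ if and only if $T\ge L$. Arbitrary smooth time-dependent linear terms of lower order may be added.

Without the cubic term, density fails for every $T<2L$. Indeed, let $\dist(x_1,\omega)=L$. A smooth free wave whose data at time $T/2$ are supported close to $x_1$ vanishes on $J\times\omega$, and so it annihilates the reachable directions.

The norm of $L^2\times H^{-1}$ cannot be replaced by the energy norm. Take the sign $+$, $n\le3$, zero data and $T<2L$. Every controlled solution vanishes on a fixed neighbourhood of $(T/2,x_1)$. By finite speed of propagation, it also coincides there with the uncontrolled solution that has the same final data. The uncontrolled flow is a homeomorphism of $H^1\times L^2$, so the reachable pairs lie in a proper closed subset of that space.

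Finally, keep the sign $+$ and $n\le3$, start from rest with zero history, and add a term $\Phi(t,x,y(t-r,x))$, with $\Phi$ smooth and $\Phi(t,x,0)=0$. By the method of steps all controlled solutions are smooth. Theorem \ref{thm:main}(b) shows that the position is approximately controllable in $L^q$, $1<q<3$, if and only if $T\ge L$.
\end{Ex}

\end{document}
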